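# An Optimal Convex Relaxation of the Worst-Case CVaR Model for Wasserstein Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case conditional value-at-risk (CVaR) approximation of a Wasserstein joint chance constraint with $T$ rows is biconvex when the row weights are optimized. Gu and Wang gave a convex relaxation of this model that is exact for $T=1$, with no error bound for $T>1$. We show that its gap can grow linearly in $T$, and we remove this growth by adding linear inequalities. Under boundedness and Slater conditions, an explicit contraction maps every point of the new relaxation to a solution of the chance constraint. For continuous multidimensional knapsack problems with nonnegative data, the worst-case gap falls from $T$ to $2-1/T$. No convex relaxation admits a smaller contraction factor, and approximating the biconvex model within any constant below $2$ is NP-hard. The model is NP-hard to solve exactly already for $T=2$. For fixed $T$, we give an approximation scheme that uses an order-optimal number of convex sets.

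## 1 Introduction

### 1.1 Problem Setting

Consider the distributionally robust joint chance-constrained program

$$
\min_{x\in S}\ c^\top x\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi: f_t(x,\xi)\ge 0,\ \forall t\in[T]\}\ge 1-\epsilon, \tag{1}
$$

with $S\subseteq\mathbb R^n$ and $\epsilon\in(0,1)$. Let $Z_D$ be the set of $x\in\mathbb R^n$ that satisfy the chance constraint. We work under the assumptions of Gu and Wang [1].

**(A1)** Every $f_t$ is concave and continuous in $x$, and convex and continuous in $\xi$.

**(A2)** The support $\Xi\subseteq\mathbb R^m$ is nonempty, closed and convex.

**(A3)** $\mathcal P$ consists of the distributions on $\Xi$ within 1-Wasserstein distance $\delta>0$ of the empirical distribution of $\zeta^1,\dots,\zeta^N\in\Xi$. The transport cost is a norm $\|\cdot\|$.

For fixed weights $\alpha\in\mathbb R^T_{++}$, the constraint

$$
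\sup_{\mathbb P\in\mathcal P}\ \mathrm{CVaR}^{\mathbb P}_{1-\epsilon}\Big(\max_{t\in[T]}\{-\alpha_tf_t(x,\xi)\}\Big)\le 0 \tag{2}
$$

defines a convex subset of $Z_D$. The union $Z_C$ of these subsets over all $\alpha$ is in general not convex. We determine how well $Z_C$ can be approximated by convex sets and by polynomial-time algorithms.

### 1.2 Literature Review

Row weights were introduced for moment ambiguity sets in [2]. For mean and covariance information, optimized weights make the approximation essentially exact [3]. Convex special cases and mixed-integer formulations of the resulting biconvex models are given in [4].

For Wasserstein ambiguity sets, exact mixed-integer formulations of (1) are known for several affine classes [5, 6]. The weights in (2) are tuned in an energy application in [7]. Chen, Kuhn and Wiesemann [8, Section 2.2] observe that choosing the best weights is a bilinear problem that appears to be difficult. More recently, [9] proved NP-hardness and gave heuristics for a different model with one weight per scenario. A sequential convex method for affine instances of (1), which converges to critical points, is developed in [10].

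The closest result is Theorem 2 of [1]. It relaxes the biconvex part of $Z_C$ to a convex set, and the relaxation is exact for one row. For $T>1$ it gives neither an error bound nor a feasible solution. We are not aware of an earlier approximation ratio for optimization over $Z_C$.

### 1.3 Contributions, Structure, and Notations

Our bounds involve a condition number $\Gamma$, which compares the slack available on $S$ with the slack at a Slater point. It equals $1$ for knapsack constraints with nonnegative samples. When the Slater point has positive slack uniformly on $\Xi$, the results are as follows.

1. We strengthen Theorem 2 of [1]. The new relaxation lies inside the old one and needs only $O(NT)$ additional linear inequalities. Its gap is at most $1+\Gamma(1-1/T)$, whereas the worst-case gap of the old one is exactly $1+\Gamma(T-1)$. Both upper bounds extend to arbitrary Slater points.

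2. The new bound is optimal in two senses. For each $T$, no convex relaxation has a smaller worst-case contraction factor. When $T$ is part of the input, every constant approximation ratio below $1+\Gamma$ is NP-hard to achieve.

3. Exact optimization is NP-hard for $T=2$. For every integer $L\ge1$, at most $TL^{T-1}$ convex sets give the factor $1+\Gamma/L$, and the exponent $T-1$ cannot be lowered.

The solutions we produce are feasible for (1). Their quality is measured against $Z_C$, the model relaxed in [1], and not against $Z_D$.

Section 2 rewrites the biconvex model with bounded variables. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $(a)_+=\max\{a,0\}$. The dual norm is $\|\cdot\|_*$, and $e^k$ is a unit coordinate vector. Inequalities and maxima of vectors are componentwise. For $s=(s_0,s_1,\dots,s_N)$, put

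$$
\omega(s)=\delta s_0+\frac1N\sum_{i=1}^Ns_i .
$$

## 2 Exact Reformulation of the Biconvex Model

Proposition 1 of [1] writes $Z_C=Z_{C_1}\cup Z_{C_2}$. The set $Z_{C_1}$ contains the $x$ with $f_t(x,\xi)\ge0$ for all $t\in[T]$ and $\xi\in\Xi$. The set $Z_{C_2}$ contains the $x$ for which some $\lambda,\alpha_t,s_i\ge0$ and $z_{it}\in\mathbb R^m$ satisfy

$$
\lambda\delta+\frac1N\sum_{i=1}^N s_i\le\epsilon,\qquad
\sup_{\xi\in\Xi}\big[z_{it}^\top(\xi-\zeta^i)-\alpha_tf_t(x,\xi)\big]+1\le s_i,\qquad
\|z_{it}\|_*\le\lambda \tag{3}
$$

for all $i\in[N]$ and $t\in[T]$. We take (3) as the definition of $Z_{C_2}$. No proof below uses a result of [1].

Let $\mathcal K_t$ be the set of $(x,\beta,q)\in\mathbb R^n\times\mathbb R_+\times\mathbb R^{N+1}_+$ for which there are $v_1,\dots,v_N\in\mathbb R^m$ with

$$
\|v_i\|_*\le q_0,\qquad f_t(x,\xi)\ge\beta-q_i+v_i^\top(\xi-\zeta^i)\qquad\forall i\in[N],\ \forall\xi\in\Xi. \tag{4}
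$$

Since $f_t$ is concave in $x$, the set $\mathcal K_t$ is convex. Membership is preserved when $q$ increases or $\beta\ge 0$ decreases.

We call $(\beta,s)\in\mathbb R^T_{++}\times\mathbb R_+^{N+1}$ a *certificate* for $x$ if

$$
\omega(s)\le\epsilon,\qquad (x,\beta_t,\beta_ts)\in\mathcal K_t\quad\forall t\in[T]. \tag{5}
$$

**Lemma 1.** *A point belongs to $Z_{C_2}$ if and only if it has a certificate. Moreover, $Z_{C_2}\subseteq Z_D$.*

*Proof.* If $\alpha_t=0$ in (3), then $\xi=\zeta^i$ gives $s_i\ge1$ for all $i$, contradicting $\epsilon<1$. Hence $\alpha>0$. The invertible substitution $\beta_t=1/\alpha_t$, $s_0=\lambda$, $v_i=\beta_tz_{it}$ turns (3) into (5).

Let $(\beta,s)$ be a certificate for $x$. If $f_t(x,\xi)<0$ for some $t$, then (4) gives $1<s_i+s_0\|\xi-\zeta^i\|$ for every $i\in[N]$. So $s_i+s_0\|\xi-\zeta^i\|$ dominates the indicator of violation on $\Xi$. Integrate against a coupling of $\mathbb P\in\mathcal P$ with the empirical distribution, and take the infimum over couplings. The violation probability is at most $\omega(s)\le\epsilon$. ∎

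The next result bounds all the $\beta_t$ at once. It is a joint version of the fact that the minimum in the CVaR formula is attained at a quantile [11]. Let $Q_t(x)$ be the $\lceil\epsilon N\rceil$-th smallest of the numbers $f_t(x,\zeta^i)$, $i\in[N]$.

**Proposition 1.** *Every $x\in Z_{C_2}$ has a certificate with $\beta_t\le Q_t(x)$ for all $t\in[T]$.*

*Proof.* Let $(\beta,s)$ be a certificate and let $k=\lceil\epsilon N\rceil$.

*Case 1: $s_0=0$.* All $v_i$ in (4) vanish, and $\min_{i\in[N]}s_i\le\epsilon$. Hence $f_t(x,\xi)\ge(1-\epsilon)\beta_t$ on $\Xi$. The certificate $((1-\epsilon)\beta,0)$ has the required property.

*Case 2: $s_0>0$.* Let $\sigma$ be the $k$-th largest of $s_1,\dots,s_N$. Then $\sigma\epsilon\le\sigma k/N<\omega(s)\le\epsilon$, so $\sigma<1$. Define

$$
\beta'=(1-\sigma)\beta,\qquad s'_0=\frac{s_0}{1-\sigma},\qquad s_i'=\frac{(s_i-\sigma)_+}{1-\sigma}\quad(i\in[N]).
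$$

We have $\beta'_ts'_0=\beta_ts_0$ and $\beta'_t(1-s'_i)\le\beta_t(1-s_i)$. So (4) holds for $(x,\beta_t',\beta_t's')$ with the same $v_i$. Also,

$$
\omega(s')\le\frac{\omega(s)-\sigma k/N}{1-\sigma}\le\epsilon .
$$

Thus $(\beta',s')$ is a certificate. At least $N-k+1$ indices $i\in[N]$ have $s_i'=0$. For these, (4) gives $f_t(x,\zeta^i)\ge\beta'_t$. Therefore $Q_t(x)\ge\beta'_t$. ∎

Our guarantees use a boundedness assumption and a Slater assumption.

**(A4)** $S$ is convex, and numbers $B_t>0$ are given with $Q_t(x)\le B_t$ for all $x\in S$ and $t\in[T]$.

**(A5)** A point $x^\circ\in S$ is given with a certificate $(\gamma,s^\circ)$ such that $\epsilon_0:=\omega(s^\circ)<\epsilon$.

We define

$$
\Gamma=\max_{t\in[T]}\frac{B_t}{\gamma_t},\qquad \operatorname{gain}(Y)=\sup_{x\in S\cap Y}c^\top(x^\circ-x)\quad\text{for }Y\subseteq\mathbb R^n .
$$

**Remark 1.** Finite $B_t$ exist whenever $S$ is bounded. The case $\epsilon_0=0$ means that $f_t(x^\circ,\xi)\ge\gamma_t$ on $\Xi$ for all $t$. Allowing $\epsilon_0>0$ covers problems with no robustly feasible point, such as those with unbounded right-hand sides.

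**Remark 2.** If $x\in S\cap Z_{C_1}$, then $(x,0,0)\in\mathcal K_t$ for all $t$. For $\theta\in(0,1]$, the point $\theta x^\circ+(1-\theta)x$ then has the certificate $(\theta\gamma,s^\circ)$. Hence $\operatorname{gain}(Z_{C_1}\cup Z_{C_2})=\operatorname{gain}(Z_{C_2})$, and it suffices to study $Z_{C_2}$.

## 3 Convex Relaxation of the Worst-Case CVaR Approximation

In our notation, the relaxation $\tilde Z_{C_2}$ of [1, Theorem 2] is the set of $x$ for which some $\beta\in\mathbb R^T_{++}$ and $q^1,\dots,q^T$ satisfy

$$
(x,\beta_t,q^t)\in\mathcal K_t,\qquad\omega(q^t)\le\epsilon\beta_t\qquad\forall t\in[T]. \tag{6}
$$

The vector $q^t$ stands for the product $\beta_ts$ in (5). The rows in (6) share no auxiliary variable, so $\tilde Z_{C_2}$ is the intersection of the $T$ single-row models.

Let $\bar Z_{C_2}$ be the set of $x$ for which (6) holds together with

$$
\beta_t\le B_t,\qquad q^t\le B_ts\quad\forall t\in[T],\qquad\omega(s)\le\epsilon \tag{7}
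$$

for some $s\in\mathbb R_+^{N+1}$. The constraint $q^t\le B_ts$ is a McCormick inequality [12]. The following lemma shows what it achieves in combination with (6).

**Lemma 2.** *If (6) and (7) hold and $a\ge0$, then*

$$
\omega\Big(\max_{t\in[T]}\frac{q^t}{\beta_t+aB_t}\Big)\le\frac{\epsilon}{a+1/T}.
$$

*Proof.* For $a=0$, bound the maximum by the sum and use (6).

Let $a>0$. Partition $\{0,\dots,N\}$ into sets $I_1,\dots,I_T$ such that row $t$ attains the maximum in every coordinate of $I_t$. Let $\omega_t$ denote $\omega$ restricted to the coordinates in $I_t$, and put $\theta_t=\omega_t(q^t)/(\epsilon B_t)$.

By (6), $\theta_t\le\beta_t/B_t$. By (7), $\sum_t\theta_t\le\sum_t\omega_t(s)/\epsilon\le1$. The quantity to be bounded equals

$$
\epsilon\sum_{t=1}^T\frac{\theta_t}{\beta_t/B_t+a}\le\epsilon\sum_{t=1}^T\frac{\theta_t}{\theta_t+a}\le\epsilon\,T\,\frac{1/T}{1/T+a}.
$$

The last step holds because $\theta\mapsto\theta/(\theta+a)$ is concave and increasing. ∎

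We can now state the main result. Rescaling a relaxed solution to restore feasibility was used for chance-constrained covering problems in [13].

**Theorem 1.** *Assume (A1)–(A5), and set*

$$
\rho=1+\Gamma\Big(\frac{\epsilon}{\epsilon-\epsilon_0}-\frac1T\Big),\qquad\tilde\rho=1+T(\rho-1).
$$

*(i) The set $\bar Z_{C_2}$ is convex, and $S\cap Z_{C_2}\subseteq S\cap\bar Z_{C_2}\subseteq S\cap\tilde Z_{C_2}$.*

*(ii) Every $x\in S\cap\bar Z_{C_2}$ satisfies*

$$
x^\circ+\frac{x-x^\circ}{\rho}\in S\cap Z_{C_2}\subseteq S\cap Z_D .
$$

*In particular, $\operatorname{gain}(Z_{C_2})\le\operatorname{gain}(\bar Z_{C_2})\le\rho\,\operatorname{gain}(Z_{C_2})$.*

*(iii) Statement (ii) holds for $\tilde Z_{C_2}$ with $\tilde\rho$ in place of $\rho$.*

*Proof.* (i) Convexity and the second inclusion follow from the definitions. If $x\in S\cap Z_{C_2}$, then Proposition 1 and (A4) give a certificate $(\beta,s)$ with $\beta_t\le B_t$. The vectors $q^t=\beta_ts$ satisfy (6) and (7).

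(ii) Let $x\in S$ satisfy (6), and let $a\ge0$. By convexity, $\mathcal K_t$ contains

$$
(\hat x,\hat\beta_t,\hat q^t)=\frac{(x,\beta_t,q^t)+\Gamma a\,(x^\circ,\gamma_t,\gamma_ts^\circ)}{1+\Gamma a},
$$

and $\hat x=x^\circ+(x-x^\circ)/(1+\Gamma a)$ lies in $S$. Since $\Gamma\gamma_t\ge B_t$,

$$
\frac{\hat q^t}{\hat\beta_t}=\frac{q^t+\Gamma a\gamma_ts^\circ}{\beta_t+\Gamma a\gamma_t}\ \le\ \hat s:=s^\circ+\max_{t'\in[T]}\frac{q^{t'}}{\beta_{t'}+aB_{t'}}. \tag{8}
$$

Hence $(\hat x,\hat\beta_t,\hat\beta_t\hat s)\in\mathcal K_t$ for all $t$. So $(\hat\beta,\hat s)$ is a certificate for $\hat x$ whenever $\omega(\hat s)\le\epsilon$.

Suppose that (7) also holds, and take $a=\epsilon/(\epsilon-\epsilon_0)-1/T$. Lemma 2 gives $\omega(\hat s)\le\epsilon_0+(\epsilon-\epsilon_0)=\epsilon$, and $1+\Gamma a=\rho$. The bounds on the gain follow from (i) and from $c^\top(x^\circ-\hat x)=c^\top(x^\circ-x)/\rho$.

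(iii) Let $x\in S\cap\tilde Z_{C_2}$. Applying Proposition 1 to each row separately, we may assume $\beta_t\le B_t$ in (6). Bounding the maximum in (8) by the sum gives

$$
\omega(\hat s)\le\epsilon_0+\sum_{t=1}^T\frac{\epsilon\beta_t}{\beta_t+aB_t}\le\epsilon_0+\frac{T\epsilon}{1+a}.
$$

For $a=T\epsilon/(\epsilon-\epsilon_0)-1$, the right-hand side is $\epsilon$ and $1+\Gamma a=\tilde\rho$. ∎

**Remark 3.** Because (7) is linear, every conic representation of (6) extends to $\bar Z_{C_2}$. For $T\ge2$ we have $a>0$ in the proof of (ii). That proof therefore remains valid if $\beta_t>0$ is replaced by the closed constraint $\beta_t\ge0$.

**Remark 4.** The argument also applies to an arbitrary ambiguity set. Write $\mathcal E=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}$, and consider the model $\mathcal E[\max_t(1-f_t/\beta_t)_+]\le\epsilon$ with $0<\beta_t\le B_t$. It is relaxed by the convex constraints

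$$
\mathcal E[(\beta_t-f_t)_+]\le\epsilon\beta_t\quad\forall t\in[T],\qquad\mathcal E\big[\max_t(\beta_t-f_t)_+/B_t\big]\le\epsilon .
$$

Suppose $\mathcal E[s^\circ]\le\epsilon_0$ for $s^\circ=\max_t(1-f_t(x^\circ,\cdot)/\gamma_t)_+$. Repeat Lemma 2 and (8) with $q^t=(\beta_t-f_t(x,\cdot))_+$ and $\omega=\mathbb E_{\mathbb P}$, for each $\mathbb P\in\mathcal P$. Contraction by the same $\rho$ then gives $\mathcal E[\max_t(1-f_t(\hat x,\cdot)/\hat\beta_t)_+]\le\epsilon$.

**Example 1.** Consider the continuous version of the multidimensional knapsack problem in [1]. We maximize a linear profit over $S=[0,1]^n$, with $f_t(x,\xi)=C_t-\xi_t^\top x$, capacities $C_t>0$ and nonnegative samples. The support is $\mathbb R^{nT}$ with the Euclidean norm.

We can take $x^\circ=0$, $\epsilon_0=0$ and $\gamma_t=B_t=C_t$, so $\Gamma=1$ and the gain is the optimal profit. Membership in $\mathcal K_t$ reads

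$$
q_0^t\ge\|x\|_2,\qquad q_i^t\ge\big(\beta_t-C_t+(\zeta^i_t)^\top x\big)_+\quad\forall i\in[N].
$$

The relaxation is thus a second-order cone program. If $x$ solves it, then $x/(2-1/T)$ satisfies the chance constraint. Its profit is within the factor $2-1/T$ of the best profit attainable with any weights in (2). The corresponding factor for $\tilde Z_{C_2}$ is $T$.

When $T$ is small, several convex programs give higher accuracy. We use a grid, as is common for fractional programs with few ratios [14]. For $d\in\mathbb R^T_{++}$, define the convex set

$$
Z(d)=\{x:\ \exists\,\tau>0,\ q\in\mathbb R^{N+1}_+\text{ with }\omega(q)\le\epsilon\tau,\ (x,\tau d_t,d_tq)\in\mathcal K_t\ \forall t\in[T]\}.
$$

It consists of the points having a certificate with $\beta$ proportional to $d$, so $Z(d)\subseteq Z_{C_2}$. For an integer $L\ge1$, let

$$
D_L=\{(k_1B_1,\dots,k_TB_T):\ k\in[L]^T,\ \max_tk_t=L\},\qquad|D_L|\le TL^{T-1}.
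$$

**Theorem 2.** *Assume (A1)–(A5) with $\epsilon_0=0$. For every $x\in S\cap Z_{C_2}$ there is $d\in D_L$ with $x^\circ+(x-x^\circ)/(1+\Gamma/L)\in S\cap Z(d)$. Hence*

$$
\max_{d\in D_L}\operatorname{gain}(Z(d))\le\operatorname{gain}(Z_{C_2})\le(1+\Gamma/L)\max_{d\in D_L}\operatorname{gain}(Z(d)).
$$

*Proof.* Take a certificate $(\beta,s)$ with $\mu:=\max_t\beta_t/B_t\le1$. Put $k_t=\lceil L\beta_t/(\mu B_t)\rceil$ and $d_t=k_tB_t$. Then $d\in D_L$, and $\Delta_t:=\mu d_t/L-\beta_t$ lies in $[0,B_t/L]$.

Since $L\Delta_t/\Gamma\le\gamma_t$, we have $(x^\circ,L\Delta_t/\Gamma,0)\in\mathcal K_t$. Average $(x,\beta_t,\beta_ts)$ and this triple with weights proportional to $1$ and $\Gamma/L$. The second component of the average is $\hat\beta_t=\mu d_t/(L+\Gamma)$. The third is $\beta_ts/(1+\Gamma/L)\le\hat\beta_ts$. So $(\hat\beta,s)$ is a certificate for the contracted point, and $\hat\beta$ is proportional to $d$. ∎

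**Remark 5.** For $L=1$, the fixed weights $\alpha_t=1/B_t$ achieve the factor $1+\Gamma$. In Example 1 with fixed $T$, Theorem 2 gives the factor $1+1/L$ from polynomially many second-order cone programs.

## 4 Tightness and Complexity Results

Throughout this section, $\epsilon\in(0,1)$, $\delta>0$ and $\Gamma\ge1$ are arbitrary fixed numbers. They are rational in the complexity statements.

All lower bounds use one family of knapsack problems. A *test instance* is given by:

- a polytope $S$ containing $0$;
- linear forms $w_t$ and $p_{jt}$, for $t\in[T]$ and $j\in[J]$, such that $p_{jt}\ge0$ and $b_t:=1-w_t\le\Gamma$ on $S$;
- a sample size $N\ge J$ and a capacity $C>0$.

The support is $\mathbb R^{nT}$ with the Euclidean norm. The constraints and samples are defined by

$$
f_t(x,\xi)=C-\xi_t^\top x,\qquad(\zeta^i_t)^\top x=C\big(w_t(x)+\epsilon Np_{it}(x)\big),
$$

where $p_{it}=0$ for $i>J$. Any form that a construction does not mention is zero. Assumptions (A1)–(A5) hold with $x^\circ=0$, $\gamma_t=C$, $B_t=\Gamma C$ and $\epsilon_0=0$.

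When all $b_t(x)$ are positive, put

$$
r_j(x)=\max_{t\in[T]}\frac{p_{jt}(x)}{b_t(x)},\qquad R(x)=\sum_{j=1}^Jr_j(x).
$$

Call $x\in S$ *balanced* if all $b_t(x)\ge0$ and there are $\bar r_j\ge0$ with $\sum_j\bar r_j\le1$ and $p_{jt}(x)\le\bar r_jb_t(x)$ for all $j,t$. The next lemma, proved in Appendix A, says that $Z_{C_2}$ is essentially the set $\{R\le1\}$.

**Lemma 3.** *In a test instance, the following hold.*

*(i) If $x\in S\cap Z_{C_2}$, then all $b_t(x)>0$ and $R(x)\le1+J/(\epsilon N)$. If in addition $r_j(x)\ge1/(\epsilon N)$ for all $j$, then $R(x)\le1$.*

*(ii) If $x$ is balanced, $\eta\in(0,1)$ and $C\ge\delta\Gamma\|x\|_2/(\epsilon\eta^2)$, then $(1-\eta)x\in Z_{C_2}$.*

Once $\eta$ is chosen, we always take $C$ large enough for the condition in (ii) to hold on all of $S$. In the reductions, a polynomial number of bits suffices for $C$.

### 4.1 Sharpness of the relaxation gaps

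**Theorem 3.** *Let $T\ge2$.*

*(i) If $1\le\kappa<1+\Gamma(T-1)$, some test instance has $\operatorname{gain}(\tilde Z_{C_2})>\kappa\operatorname{gain}(Z_{C_2})$.*

*(ii) If $1\le\kappa<1+\Gamma(1-1/T)$, some test instance admits no convex set $Y$ with $S\cap Z_{C_2}\subseteq Y\subseteq\kappa Z_{C_2}$.*

*For $\Gamma=1$, both instances have nonnegative samples.*

*Proof.* (i) Maximize $x$ over $S=[0,1]$, with $J=T$, $w_t=(1-\Gamma)x$ and $p_{tt}=\Gamma x$. The point $x=1$ is balanced for each row taken alone. Lemma 3(ii), applied row by row, gives $1-\eta\in\tilde Z_{C_2}$.

For the joint model, $R(x)=T\Gamma x/(1-x+\Gamma x)$. This function is continuous and strictly increasing, and it equals $1$ at $x=1/(1+\Gamma(T-1))$. Lemma 3(i) proves the claim for small $\eta$ and large $N$.

(ii) Let $S=\{x\in\mathbb R^T_+:\sum_kx_k\le1\}$, with $J=T$, $w_t=\sum_kx_k-\Gamma x_t$ and $p_{tt}=\Gamma x_t$. At $e^k$ we have $b_k=p_{kk}=\Gamma$, and $b_t=p_{tt}=0$ for $t\ne k$. So $e^k$ is balanced, and $(1-\eta)e^k\in S\cap Z_{C_2}$.

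If $Y$ exists, it contains the mean of these $T$ points. Therefore $x=\frac\theta T\sum_ke^k$ lies in $S\cap Z_{C_2}$ for $\theta=(1-\eta)/\kappa$. For small $\eta$ we have $1/\theta<1+\Gamma(1-1/T)$, and so

$$
R(x)=\frac{\theta\Gamma}{1-\theta+\theta\Gamma/T}>1 .
$$

This contradicts Lemma 3(i) for large $N$. ∎

Thus both factors in Theorem 1 are sharp when $\epsilon_0=0$. The exponent in Theorem 2 is also sharp, as shown in Appendix A.

**Proposition 2.** *Let $\Gamma=1$, $T\ge2$ and $L\ge20$. There is a test instance in which any convex sets $Y_1,\dots,Y_K$ with $S\cap Z_{C_2}\subseteq\bigcup_kY_k\subseteq(1+1/L)Z_{C_2}$ satisfy $K\ge(L/20)^{T-1}$.*

### 4.2 Complexity of the distributionally robust multidimensional knapsack problem

We first recall a standard hard problem. A *label cover* instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling.

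**Lemma 4** (PCP theorem and parallel repetition [15, 16]; see [17] for regularity). *For every $\nu\in(0,1)$ there are alphabets for which it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\nu$.*

The proof below uses the collision probability of a projection game [18] and the second-moment computation behind the leftover hash lemma [19].

**Theorem 4.** *For every constant $1\le\kappa<1+\Gamma$, it is NP-hard to approximate $\operatorname{gain}(Z_{C_2})$ within the factor $\kappa$ on test instances with $S=[0,1]^n$. For $\Gamma=1$, this holds with nonnegative samples and profits, and hence for the problem of Example 1.*

*Proof.* Fix a small rational $\eta\in(0,1)$, and apply Lemma 4 with $\nu=\eta^3/2$. The proof has three parts.

*(i) Construction.* Choose $M=2^\ell$ with $|V|/\eta\le M<2|V|/\eta$. Let $F$ be the smallest field of characteristic $2$ with at least $\max\{M,|V||\Sigma_V|\}$ elements. Regard $\Phi=V\times\Sigma_V$ as a subset of $F$.

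For $\psi\in F$, let $h_\psi(\phi)$ consist of the first $\ell$ coordinates of $\psi\phi$ in a fixed basis over $\mathbb F_2$. If $\phi\neq\phi'$, multiplication by $\phi-\phi'$ permutes $F$. Therefore

$$
|\{\psi\in F:h_\psi(\phi)=h_\psi(\phi')\}|=|F|/M. \tag{9}
$$

Put $H=F\times\{0,1\}^\ell$. The variables, all in $[0,1]$, are $y_{u\sigma}$ for $(u,\sigma)\in U\times\Sigma_U$, and $z_t,z'_t$ for $t\in H$. Define the linear forms

$$
\mu_{(v,\sigma')}=\frac1{|E|}\sum_{e=(u,v)\in E}\ \sum_{\sigma\in\pi_e^{-1}(\sigma')}y_{u\sigma},\qquad
\chi_{(\psi,o)}=\frac1{|F|}\sum_{\phi\in\Phi:\,h_\psi(\phi)=o}\mu_\phi ,
$$

where the first sum runs over the edges at $v$. Write $\tau=\sum_{\phi\in\Phi}\mu_\phi=\sum_{t\in H}\chi_t$.

The rows are indexed by $U\cup H$, and $j$ ranges over $H$. Set

$$
w_u=\sum_\sigma y_{u\sigma}\quad(u\in U),\qquad w_t=z_t-(\Gamma-1)z'_t,\quad p_{tt}=\Gamma\chi_t\quad(t\in H),
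$$

and $N=\lceil|H|/(\epsilon\eta)\rceil$. Let $\bar b$ be the mean of $b_t$ over $t\in H$. The profit to be maximized is

$$
\Gamma\tau+\frac1{|H|}\sum_{t\in H}w_t=1+\Gamma\tau-\bar b. \tag{10}
$$

The construction takes polynomial time. For $\Gamma=1$, all coefficients are nonnegative.

*(ii) Instances of value 1.* Let $y$ be the indicator vector of a satisfying labeling on $U$. Then $\tau=1$, all $b_u=0$, and $\mu$ has $|V|$ nonzero entries. So $\chi$ has at most $|F||V|\le\eta|H|$ nonzero entries.

Choose $z,z'$ so that $b_t=\Gamma$ when $\chi_t>0$, and $b_t=0$ otherwise. The resulting point is balanced, with $\bar r_t=\chi_t$, and $\bar b\le\Gamma\eta$. Lemma 3(ii) gives

$$
\operatorname{gain}(Z_{C_2})\ge(1-\eta)(1+\Gamma-\Gamma\eta). \tag{11}
$$

*(iii) Instances of value at most $\nu$.* Take any point of $S\cap Z_{C_2}$. By Lemma 3(i), $\sum_\sigma y_{u\sigma}\le1$ for all $u$, so $\tau\le1$. The same lemma gives

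$$
R=\sum_{t\in H}\frac{\Gamma\chi_t}{b_t}\le1+\eta .
$$

By regularity, $|V|\sum_{\sigma'}\mu_{(v,\sigma')}\le1$ for each $v$. We can therefore label the vertices independently so that $u$ receives $\sigma$ with probability at least $y_{u\sigma}$, and $v$ receives $\sigma'$ with probability at least $|V|\mu_{(v,\sigma')}$. The expected fraction of satisfied edges is at least $|V|\,\|\mu\|_2^2$. Hence $|V|\,\|\mu\|_2^2\le\nu$, and so $M\|\mu\|_2^2\le\eta^2$.

Expanding the squares and using (9),

$$
|H|\sum_{t\in H}\chi_t^2=\frac M{|F|}\sum_{\psi\in F}\ \sum_{\phi,\phi':\,h_\psi(\phi)=h_\psi(\phi')}\mu_\phi\mu_{\phi'}\le M\|\mu\|_2^2+\tau^2\le\eta^2+\tau^2 .
$$

The Cauchy–Schwarz inequality then gives

$$
\sum_{t\in H}\Big|\chi_t-\frac{\tau}{|H|}\Big|\le\Big(|H|\sum_{t\in H}\chi_t^2-\tau^2\Big)^{1/2}\le\eta .
$$

Since $0<b_t\le\Gamma$, it follows that $\sum_{t\in H}\chi_tb_t\le\tau\bar b+\Gamma\eta$. A second use of Cauchy–Schwarz yields

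$$
(\Gamma\tau)^2\le R\sum_{t\in H}\Gamma\chi_tb_t\le(1+\eta)(\Gamma\tau\bar b+\Gamma^2\eta)\le\Gamma\tau\bar b+3\Gamma^2\eta .
$$

If $\Gamma\tau\ge\bar b$, then $(\Gamma\tau-\bar b)^2\le\Gamma\tau(\Gamma\tau-\bar b)\le3\Gamma^2\eta$. Otherwise the profit (10) is below $1$. In both cases,

$$
\operatorname{gain}(Z_{C_2})\le1+\Gamma\sqrt{3\eta}. \tag{12}
$$

As $\eta\to0$, the ratio of the bounds (11) and (12) tends to $1+\Gamma$. It therefore exceeds $\kappa$ for a suitable constant $\eta$. ∎

**Remark 6.** For the problem of Example 1, Theorems 1 and 4 show that the polynomial-time approximation threshold is exactly $2$, unless P = NP.

Finally, tractability for one row does not extend to two rows. The proof is in Appendix A.

**Proposition 3.** *Computing $\operatorname{gain}(Z_{C_2})$ is NP-hard for test instances with $T=2$, $\Gamma=1$ and $N=\lceil5/\epsilon\rceil$.*

## 5 Conclusion

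Linking the rows of the relaxation in [1] by the linear inequalities (7) gives a gap that does not grow with the number of rows, together with a feasible solution of the chance-constrained program. For $\epsilon_0=0$, the factor $1+\Gamma(1-1/T)$ is optimal among convex relaxations. Its limit $1+\Gamma$ is optimal among polynomial-time algorithms unless P = NP. We have not determined the best factor for $\epsilon_0>0$. It would also be useful to measure the effect of (7) inside branch-and-bound methods, since Theorem 1(i) does not use the convexity of $S$.

## Reference

1. Gu, Y., Wang, Y.: Distributionally robust joint chance-constrained programming with Wasserstein metric. arXiv:2103.04790 (2021)
2. Chen, W., Sim, M., Sun, J., Teo, C.P.: From CVaR to uncertainty set: Implications in joint chance-constrained optimization. Oper. Res. **58**(2), 470–485 (2010)
3. Zymler, S., Kuhn, D., Rustem, B.: Distributionally robust joint chance constraints with second-order moment information. Math. Program. **137**, 167–198 (2013)
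4. Xie, W., Ahmed, S.: On deterministic reformulations of distributionally robust joint chance constrained optimization problems. SIAM J. Optim. **28**(2), 1151–1182 (2018)
5. Xie, W.: On distributionally robust chance constrained programs with Wasserstein distance. Math. Program. **186**, 115–155 (2021)
6. Chen, Z., Kuhn, D., Wiesemann, W.: Data-driven chance constrained programs over Wasserstein balls. Oper. Res. **72**(1), 410–424 (2024)
7. Ordoudis, C., Nguyen, V.A., Kuhn, D., Pinson, P.: Energy and reserve dispatch with distributionally robust joint chance constraints. Oper. Res. Lett. **49**(3), 291–299 (2021)
8. Chen, Z., Kuhn, D., Wiesemann, W.: On approximations of data-driven chance constrained programs over Wasserstein balls. Oper. Res. Lett. **51**(3), 226–233 (2023)
9. Chen, R., Jiang, N.: Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957 (2026)
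10. Wang, Y., Jiang, N., Shen, H.: On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199 (2026)
11. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk **2**, 21–42 (2000)
12. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)
13. Xie, W., Ahmed, S.: Bicriteria approximation of chance-constrained covering problems. Oper. Res. **68**(2), 516–533 (2020)
14. Depetrini, D., Locatelli, M.: Approximation of linear fractional-multiplicative problems. Math. Program. **128**, 437–443 (2011)
15. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**(3), 501–555 (1998)
16. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
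17. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**(4), 634–652 (1998)
18. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. STOC, 624–633 (2014)
19. Impagliazzo, R., Levin, L.A., Luby, M.: Pseudo-random generation from one-way functions. In: Proc. STOC, 12–24 (1989)
20. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. **47**(1), 720–749 (2022)
21. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)

## Appendix A: Proofs

**Proof of Lemma 3.** By construction, $f_t(x,\zeta^i)=C\big(b_t(x)-\epsilon Np_{it}(x)\big)$.

(i) Proposition 1 gives a certificate with $0<\beta_t\le Q_t(x)\le Cb_t(x)$. Suppose $\epsilon Nr_j(x)\ge1$, and let $t$ attain the maximum in $r_j(x)$. Taking $\xi=\zeta^j$ in (4) gives

$$
s_j\ge1-\frac{f_t(x,\zeta^j)}{\beta_t}=1+\frac{Cb_t(x)}{\beta_t}\big(\epsilon Nr_j(x)-1\big)\ge\epsilon Nr_j(x).
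$$

Since $\sum_{i=1}^Ns_i\le\epsilon N$, these indices $j$ contribute at most $1$ to $R(x)$ in total. Each remaining index contributes less than $1/(\epsilon N)$.

(ii) Let $x'=(1-\eta)x$ and $b_t'=b_t(x')=\eta+(1-\eta)b_t(x)\in[\eta,\Gamma]$. Then

$$
p_{jt}(x')\le\bar r_j(b'_t-\eta)\le(1-\eta/\Gamma)\,\bar r_jb'_t .
$$

Put $\beta_t=Cb'_t$ and $s_0=\|x\|_2/(C\eta)$. Put $s_j=\epsilon N(1-\eta/\Gamma)\bar r_j$ for $j\in[J]$, and $s_i=0$ for $i>J$. Then $f_t(x',\zeta^i)\ge\beta_t(1-s_i)$ for all $i\in[N]$.

The function $f_t(x',\cdot)$ is affine, and its gradient has norm $\|x'\|_2\le\beta_ts_0$. So (4) holds with every $v_i$ equal to this gradient. Finally, $\omega(s)\le\epsilon\eta/\Gamma+\epsilon(1-\eta/\Gamma)=\epsilon$. ∎

The two remaining proofs use the following estimate. Let $x\in S$ satisfy $0<\underline b\le b_t(x)\le1$ for all $t$, and let $\theta\in[0,1]$. Passing from $x$ to $\theta x$ multiplies $p_{jt}/b_t$ by $1-(1-\theta)/b_t(\theta x)$, and $b_t(\theta x)\ge\underline b$. Hence

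$$
r_j(\theta x)\ge\Big(1-\frac{1-\theta}{\underline b}\Big)r_j(x). \tag{13}
$$

**Proof of Proposition 2.** We use a midpoint argument, as in [20]. Let $l=\lfloor L/20\rfloor$ and

$$
G=\{1\}\times\Big\{\tfrac12,\ \tfrac12+\tfrac1{2l},\ \dots,\ 1\Big\}^{T-1}.
$$

Index both the variables and $j$ by $G$. Set

$$
S=\Big\{x\ge0:\sum_{g\in G}x_g\le1\Big\},\qquad w_t=\sum_{g\in G}(1-g_t)x_g,\qquad p_{gt}=g_tx_g .
$$

Each $e^g$ is balanced, so $(1-\eta)e^g\in S\cap Z_{C_2}$.

Let $g\ne g'$ and $x=(e^g+e^{g'})/2$. Then $1/2\le b_t(x)\le1$ and

$$
R(x)=\max_t\frac{g_t}{g_t+g_t'}+\max_t\frac{g'_t}{g_t+g'_t}\ge1+\frac1{8l}.
$$

Indeed, $t=1$ makes both maxima at least $1/2$. A coordinate with $g_t\neq g_t'$ makes one of them at least $1/2+1/(8l)$.

Suppose that one set $Y_k$ contains both $(1-\eta)e^g$ and $(1-\eta)e^{g'}$. Then $\theta x\in S\cap Z_{C_2}$ for $\theta=(1-\eta)/(1+1/L)\ge1-\eta-1/(20l)$. By (13),

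$$
R(\theta x)\ge\Big(1-2\eta-\frac1{10l}\Big)\Big(1+\frac1{8l}\Big).
$$

At $\eta=0$, the right-hand side is at least $1+1/(80l)$. For small $\eta$ and large $N$, this contradicts Lemma 3(i). Therefore $K\ge|G|=(l+1)^{T-1}\ge(L/20)^{T-1}$. ∎

**Proof of Proposition 3.** We reduce from 3SAT. The idea of enforcing integrality by one quadratic inequality with geometrically growing coefficients comes from Matsui [21].

Take a formula with $d$ variables and three literals per clause, and let $Y=3^{d+1}$. For $z\in[0,1]^d$, put $y_k=1+\sum_{j=1}^k3^jz_j$, so that $y_0=1$ and $y_{k-1}\le(3^k-1)/2$. Give the literals the values $z_k$ and $1-z_k$. Let $P$ be the nonempty polytope of $(z,o)\in[0,1]^d\times[0,Y]^d$ such that the literal values in each clause sum to at least $1$ and

$$
o_k\ge y_{k-1}-\tfrac12(3^k-1)(1-z_k)\qquad\forall k\in[d].
$$

Define the affine functions $y=y_d\in[1,Y]$ and $u=1+\sum_k(2\cdot3^ko_k+9^kz_k)$. On $P$ we have

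$$
o_k\ge z_ko_k\ge z_ky_{k-1}-\tfrac12(3^k-1)z_k(1-z_k).
$$

Summing the identities $y_k^2-y_{k-1}^2=2\cdot3^kz_ky_{k-1}+9^kz_k^2$ therefore gives

$$
u-y^2=\sum_{k=1}^d\big[2\cdot3^k(o_k-z_ky_{k-1})+9^kz_k(1-z_k)\big]\ge\sum_{k=1}^d3^kz_k(1-z_k). \tag{14}
$$

Let $S=\{\tau(1,z,o):\tau\in[0,1],\ (z,o)\in P\}$, and maximize $\tau$. Homogenizing the inequalities of $P$ gives a description of $S$ of polynomial size. Take $J=T=2$, and define the linear forms by their values on the slice $\tau=1$:

$$
w_1=1-\frac yY,\qquad w_2=0,\qquad p_{11}=\frac y{4Y}+\frac u{2Y^2},\qquad p_{22}=\frac34-\frac y{2Y}.
$$

On this slice, $1/Y\le b_t\le1$, both $r_j\ge1/4$, and

$$
R=1+\frac{u-y^2}{2Yy}.
$$

Put $\eta=1/(10Y^3)$.

Suppose the formula is satisfiable. Take a satisfying $z\in\{0,1\}^d$ and $o_k=z_ky_{k-1}$. Then $(z,o)\in P$ and $u=y^2$, so $(1,z,o)$ is balanced. Lemma 3(ii) gives $\operatorname{gain}(Z_{C_2})\ge1-\eta$.

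Suppose the formula is unsatisfiable, and let $(z,o)\in P$. Rounding $z$ to a nearest binary vector violates some clause. That clause has a literal with value in $[1/3,1/2]$. By (14), $u-y^2\ge2/3$, so $R\ge1+1/(3Y^2)$ on the slice $\tau=1$. By (13), every point of $S$ with $\tau\ge1-2\eta$ has $r_j\ge1/5\ge1/(\epsilon N)$ for both $j$, and

$$
R\ge\Big(1-\frac1{5Y^2}\Big)\Big(1+\frac1{3Y^2}\Big)>1 .
$$

Lemma 3(i) excludes all such points from $Z_{C_2}$. Hence $\operatorname{gain}(Z_{C_2})\le1-2\eta$, and the gain decides satisfiability. ∎
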